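# Bandit Sampling versus Ideal Sampling: A Tight $n^{1/3}$ Worst-Case Gap for Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam with Bandit Sampling uses a bandit method to imitate the ideal sampler, which draws each example in proportion to its current gradient norm. We determine how close such an imitation can come in the worst case. Consider $n$ convex losses on $\mathbb R^d$ for which the ideal sampler's gradient estimate has second moment at most $G^2$ at every point. Uniform sampling can have second moment $nG^2$. We show that one fixed distribution always achieves $O(\min\{n^{1/3},\sqrt{d/\log(ed)}\})\,G^2$, and we construct matching examples for all $n$ and $d$. When the dimension may grow with the number of iterations $T$, every bandit sampler has worst-case average second moment $\Omega(n^{1/3})\,G^2$ along Adam's own iterates. A simple sampler matches this for $T\ge n^{5/3}$. In the same regime, for projected SGD with batch size $K$ on a ball of radius $D$, the best worst-case regret with a bandit sampler is $\Theta(GD\sqrt{(1+n^{1/3}/K)T})$, against $O(GD\sqrt T)$ with the ideal sampler.

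## 1 Introduction

The noise in a stochastic gradient depends on how the training examples are sampled. It is smallest when each example is drawn with probability proportional to its current gradient norm. We call this rule the *ideal sampler*. It needs all $n$ gradients at every iteration, which defeats the purpose of sampling.

Liu, Wu and Mozafari [1] proposed Adambs, which feeds Adam [2] with mini-batches from a distribution learned by a bandit method. Their motivation is that the important examples change during training. Their guarantee, however, compares the learned distribution only with the best *fixed* distribution. This leaves two questions. How much is lost by using a fixed distribution as the benchmark? Could a better bandit method recover the loss?

If the gradient norms are arbitrary numbers, as in the usual bandit formulation, the answers are immediate. A different example can carry the whole gradient at each iteration, so a factor $n$ is lost and cannot be recovered. But the analysis in [1] concerns convex losses, and the gradient norms of convex functions are far from arbitrary.

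In this paper, we answer both questions for convex Lipschitz losses on $\mathbb R^d$, measuring each sampler against the ideal sampler's largest second moment over $\mathbb R^d$. We first prove that a fixed distribution loses at most a factor $O(\min\{n^{1/3},\sqrt{d/\log(ed)}\})$, and we give examples that attain this order for all $n$ and $d$. The reason is geometric. If each of $n$ convex functions has a gradient of norm one somewhere, then at some single point their gradient norms sum to $\Omega(n^{2/3})$.

We then show that, in high dimension, no bandit method recovers the factor $n^{1/3}$. In our construction, the optimizer's own steps replace the important examples by a new random set at every iteration. The lower bound therefore holds along the actual iterates of Adam, and it applies to the quantity that Adambs is designed to minimize.

Finally, we show that this noise slows convergence. For projected SGD with one example per iteration, in high dimension and over long horizons, bandit feedback costs a factor $\Theta(n^{1/6})$ in worst-case regret. Thus, of the factor $n$ in second moment between uniform and ideal sampling, a bandit method can recover $n^{2/3}$ in the worst case, and no more.

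## 2 Related Work

**Importance sampling methods.** Needell et al. [3] and Zhao and Zhang [4] sample in proportion to the Lipschitz constants of the losses, and bound the second moment by the square of their mean. We use the same distribution. Our contribution is the sharp comparison with the ideal sampler. Stich et al. [5] and Katharopoulos and Fleuret [6] approximate the ideal sampler using bounds on the current gradient norms. For general convex Lipschitz losses, we know of no earlier bound in terms of $n$ that improves on the trivial factor $n$.

**Bandit methods.** Namkoong et al. [7], Salehi et al. [8] and Borsos et al. [9] learn a distribution that competes with the best fixed one. Borsos et al. justify this benchmark when the per-example gradient norms converge. El Hanchi and Stephens [10] compete with the ideal sampler itself, with $O(T^{2/3})$ excess cumulative variance for smooth losses and decreasing step sizes. Our lower bound rules out any dimension-free sublinear guarantee of that kind for general convex Lipschitz losses. Kim and Oh [11] identified errors in the regret analysis of [1], including one inherited from the original analysis of Adam (see [12]), and proposed a combinatorial bandit variant. We use none of these regret bounds.

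**Proof techniques.** Our use of random signs follows the change-of-density theorems of Nikishin and Maurey [13, 14]. The ratio we bound resembles total sensitivity [15]. Maximum functions that expose new coordinates one step at a time go back to Nemirovski and Yudin [16], and were used to study gradient methods in [17, 18]. Carmon et al. [19] hide such coordinates among randomly ordered functions. Our construction must also keep the sum of the gradient norms small on all of $\mathbb R^d$, and this constraint produces the exponent $1/3$.

## 3 Preliminaries about Bandit Sampling

A dataset consists of convex functions $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ with measurable subgradient maps $g_j(\theta)\in\partial f_j(\theta)$. The objective is $f=\frac1n\sum_j f_j$. Norms are Euclidean. We write $\mathcal X$ for the ball of radius $D$ about the origin and $\Pi$ for the projection onto it.

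At iteration $t$, indices $I^t_1,\dots,I^t_K$ are drawn independently from a distribution $p^t$, and the gradient estimate is
$$\hat G_t=\frac1K\sum_{i=1}^K\frac{g_{I^t_i}(\theta_t)}{n\,p^t_{I^t_i}}.$$
The second moment of a single draw is
$$V(p,\theta)=\frac1{n^2}\sum_{j=1}^n\frac{\|g_j(\theta)\|^2}{p_j},\qquad 0/0:=0 .$$
The sampler enters Theorem 1 of [1] only through $\sum_t\mathbb E\,V(p^t,\theta_t)$. The benchmark $M$ in Theorem 2 of [1] is $n^2\min_p\sum_t\mathbb E\,V(p,\theta_t)$.

The ideal sampler attains $\min_pV(p,\theta)=(\frac1n\sum_j\|g_j(\theta)\|)^2$. For $G>0$, we call a dataset **$G$-bounded** if
$$\frac1n\sum_{j=1}^n\|g_j(\theta)\|\le G\qquad\text{for all }\theta\in\mathbb R^d. \tag{1}$$
This says exactly that the ideal sampler has $V\le G^2$ everywhere. Uniform sampling then has $V\le nG^2$, with equality when one loss is linear with slope $nG$ and the others vanish.

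A **bandit sampler** chooses $p^t$, with positive entries, as a possibly randomized function of $\theta_1,\dots,\theta_t$ and of the indices, losses and gradients in earlier mini-batches. It may know $n,d,G,D,K,T$ and the hyperparameters. Its memory and computation are unlimited. The sampler of Adambs is an example.

We consider two optimizers, each with arbitrary deterministic step sizes $\alpha_t>0$. *Projected SGD* sets $\theta_{t+1}=\Pi(\theta_t-\alpha_t\hat G_t)$. *Adam*, as used in [1], starts from $m_0=v_0=0$ and sets, coordinatewise,
$$m_t=\beta_1m_{t-1}+(1-\beta_1)\hat G_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\hat G_t^2,\qquad \theta_{t+1}=\theta_t-\frac{\alpha_t\hat m_t}{\sqrt{\hat v_t}+\epsilon}.$$
Here $\hat m_t=m_t/(1-\beta_1^t)$, $\hat v_t=v_t/(1-\beta_2^t)$, $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$.

We measure convergence by
$$R(T)=\mathbb E\sum_{t=1}^T\Big[f(\Pi\theta_t)-\min_{\mathcal X}f\Big].$$
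The analysis in [1] assumes bounded iterates. If they stay in $\mathcal X$, the projection in this definition has no effect.

Throughout, $c$ and $C$ denote positive universal constants, and
$$\Gamma=\Gamma(n,d)=\min\Big\{n^{1/3},\ \sqrt{d/\log(ed)}\Big\}\ \ge 1 .$$

## 4 The Limits of Bandit Sampling

### 4.1 The Best Fixed Distribution

Let $L_j=\sup_\theta\|g_j(\theta)\|$ and $\bar L=\frac1n\sum_jL_j$. Condition (1) gives $L_j\le nG$ directly. Convexity prevents many of the $L_j$ from being this large. All proofs are in the appendix.

**Lemma 1.** *For every $G$-bounded dataset and every $S\subseteq\{1,\dots,n\}$,*
$$\sum_{j\in S}L_j\le16\,|S|^{1/3}\,nG,\qquad\text{and}\qquad \bar L\le70\sqrt{\frac d{\log(ed)}}\;G .$$
*In particular, $\bar L\le70\,\Gamma G$.*

Together with a matching construction, this determines the worst-case gap between fixed and ideal sampling.

**Theorem 1.** *Let $n,d\ge1$ and $G>0$.*

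*(i) Every $G$-bounded dataset has a distribution $p$ such that $V(p,\theta)\le70\,\Gamma G^2$ for all $\theta\in\mathbb R^d$.*

*(ii) There are a $G$-bounded dataset and points $\theta^{(1)},\dots,\theta^{(r)}$ such that every distribution $p$ satisfies*
$$\frac1r\sum_{b=1}^rV(p,\theta^{(b)})\ge c\,\Gamma G^2 .$$

Both of our constructions use the average of the $k$ largest positive parts of a vector,
$$A_k(x)=\frac1k\max_{|S|\le k}\sum_{i\in S}x_i .$$
To see the idea, take $d=n$ and $f_j(\theta)=\max\{A_k(\theta),\theta_j\}$. Fewer than $k$ coordinates can exceed $A_k(\theta)$. The corresponding examples have gradient norm one, and the others have gradient norm at most $k^{-1/2}$. The norms therefore sum to at most $k+n/\sqrt k$, which is of order $n^{2/3}$ for $k\approx n^{2/3}$. Yet any $k/2$ examples have gradient norm one at a suitable point, and a fixed distribution cannot favor all these sets.

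Theorem 1 compares worst cases over $\theta$, and it does not suffice to assume (1) on $\mathcal X$ alone. The losses $f_j=n\max\{0,\theta_j-3/4\}$ satisfy (1) on the unit ball with $G=1$, but $\max_jV(p,e_j)\ge n$ for every $p$. There is nevertheless a local version, which applies to the tail of a convergent run even when the gradient norms do not converge.

**Corollary 1.** *Suppose the losses are convex and the inequality in (1) holds in a neighborhood of a point $\theta^*$. Then some fixed $p$ has $V(p,\theta)\le71\,\Gamma G^2$ in a possibly smaller neighborhood of $\theta^*$.*

### 4.2 The Best Update of $p^t$

A bandit sampler can reach the bound of Theorem 1 without knowing the $L_j$. Let $\ell^t_j$ be the largest gradient norm observed for example $j$ before iteration $t$, with $\ell^1_j=0$. The *record sampler* uses
$$p^t_j=\frac1{2n}+\frac{\ell_j^t}{2\sum_i\ell_i^t},$$
and samples uniformly while all records are zero.

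One might hope to do better by tracking changes in the gradient norms. In the worst case over dimensions and for long horizons, this gains at most a constant factor.

**Theorem 2.** *Fix $n,K,T\ge1$ and $G,D>0$. Run Adam or projected SGD with any hyperparameters.*

*(i) On every $G$-bounded dataset, the record sampler satisfies*
$$\sum_{t=1}^T\mathbb E\,V(p^t,\theta_t)\le CG^2\,(\Gamma T+n^2).$$

*(ii) For every bandit sampler, there are a $G$-bounded dataset in dimension $2\lceil n^{2/3}\rceil T+1$ and a point $\theta_1\in\mathcal X$ such that*
$$\sum_{t=1}^T\mathbb E\,V(p^t,\theta_t)\ge\frac{n^{1/3}G^2T}{61}.$$

For $T\ge n^{5/3}$ and unrestricted dimension, the two bounds match. In part (ii), every loss is differentiable at $\theta_1,\dots,\theta_T$, so the run does not depend on how ties between subgradients are broken.

### 4.3 Comparison with Ideal Sampling

A large second moment weakens an upper bound on regret, but it does not by itself imply slow convergence. The next theorem shows that the slowdown does occur.

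**Theorem 3.** *Fix $n,K\ge1$, $T\ge n$ and $G,D>0$, and put $\nu=\max\{1,n^{1/3}/K\}$.*

*(i) For projected SGD with any step sizes and any bandit sampler, there are a $G$-bounded dataset in dimension $2\lceil n^{2/3}\rceil T+1$ and a point $\theta_1\in\mathcal X$ such that*
$$R(T)\ge\frac{GD\sqrt{\nu T}}{704}.$$

*(ii) The same bound holds for Adam with any hyperparameters and any bandit sampler satisfying $p_j^t\ge p_{\min}>0$. Here the dimension is chosen after $\epsilon$ and $p_{\min}$.*

*(iii) Run projected SGD with a suitable constant step size, from any $\theta_1\in\mathcal X$, on any $G$-bounded dataset. The ideal sampler gives $R(T)\le2GD\sqrt T$. If $T\ge n^{5/3}$, the record sampler gives $R(T)\le CGD\sqrt{\nu T}$.*

In this regime, a batch size of order $n^{1/3}$ is thus necessary and sufficient for projected SGD with a bandit sampler to reach the rate $GD\sqrt T$. Table 1 collects the bounds for single examples.

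**Table 1.** Worst cases over $G$-bounded datasets of unrestricted dimension, for $K=1$ and $T\ge n^{5/3}$.

| Sampler | Average second moment | Regret of projected SGD |
|---|---|---|
| Uniform | $nG^2$ | $O(GD\sqrt{nT})$ |
| Best bandit sampler | $\Theta(n^{1/3}G^2)$ | $\Theta(GD\,n^{1/6}\sqrt T)$ |
| Ideal | $G^2$ | $O(GD\sqrt T)$ |

Theorem 3 covers all bandit samplers but only the two stated update rules. It is not a lower bound for arbitrary first-order methods. The proof of part (ii) spreads the gradients over so many coordinates that $\epsilon$ dominates Adam's denominator. Theorem 2 does not need this device. We prove no regret upper bound for Adam.

## 5 Conclusion

We have determined how far the sampling guarantee behind Adambs can be improved for convex Lipschitz losses, relative to the worst-case second moment of the ideal sampler. A fixed distribution loses a factor $\Theta(\min\{n^{1/3},\sqrt{d/\log(ed)}\})$ in the worst case. In high dimension and over long horizons, the best bandit sampler also loses $\Theta(n^{1/3})$, and this loss determines the worst-case regret of projected SGD. Further gains require more structure, such as smoothness, more information about the current gradients, or a different parameter update. The optimal bandit bound in a fixed dimension remains open.

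## A Proof of Lemma 1

**Reduction to homogeneous functions.** Each $f_j$ is $L_j$-Lipschitz. By convexity, the limit
$$\phi_j(x)=\lim_{\lambda\to\infty}\frac{f_j(\lambda x)-f_j(0)}{\lambda}$$
exists and defines a convex function with $\phi_j(0)=0$. The subgradient inequality at $\theta$ gives $\phi_j(x)\ge\langle g_j(\theta),x\rangle$ for all $\theta$ and $x$. By compactness, there is a unit vector $u_j$ such that
$$\phi_j(x)\ge L_j\langle u_j,x\rangle\quad\text{for all }x. \tag{2}$$

For each $x$, choose a sequence $\lambda\to\infty$ along which $g_j(\lambda x)$ converges for every $j$, and call the limits $s_j(x)$. Divide the inequality $f_j(\lambda z)\ge f_j(\lambda x)+\lambda\langle g_j(\lambda x),z-x\rangle$ by $\lambda$ and pass to the limit. Together with (1), this gives
$$s_j(x)\in\partial\phi_j(x),\qquad\sum_j\|s_j(x)\|\le nG. \tag{3}$$

Suppose that $\langle u_j,x\rangle\ge0$ and $\tau>0$. By (2),
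$$\tau L_j\le\big[\phi_j(x+\tau u_j)-\phi_j(x)\big]+\big[\phi_j(x)-\phi_j(0)\big].$$
Applying the subgradient inequality to each bracket yields
$$L_j\le\|s_j(x+\tau u_j)\|+\frac{\|x\|}{\tau}\,\|s_j(x)\|. \tag{4}$$
We apply (4) to two kinds of random points.

**The bound in terms of $|S|$.** Let $S$ be nonempty and $a=|S|^{1/3}$. Let $\xi_j$, $j\in S$, be independent, equal to each of $+1$ and $-1$ with probability $1/(4a)$, and equal to $0$ otherwise. Put
$$X=\sum_{j\in S}\xi_ju_j,\qquad X_j=X-\xi_ju_j .$$
Then $\mathbb E\|X_j\|^2\le a^2/2$, so $\|X_j\|\le a$ with probability at least $1/2$. Since $X_j$ is symmetric, with probability at least $1/4$ we have both $\|X_j\|\le a$ and $\langle u_j,X_j\rangle\ge0$. By (4) with $\tau=1$,
$$\frac{L_j}4\le\mathbb E\|s_j(X_j+u_j)\|+a\,\mathbb E\|s_j(X_j)\| .$$
The variable $\xi_j$ is independent of $X_j$, and $\mathbb P(\xi_j=0)\ge1/2$. Hence
$$\mathbb E\|s_j(X)\|\ge\frac1{4a}\mathbb E\|s_j(X_j+u_j)\|+\frac12\mathbb E\|s_j(X_j)\|\ge\frac{L_j}{16a}.$$
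Summing over $j\in S$ and using (3) proves the first bound.

**The bound in terms of $d$.** Now let $X$ be standard Gaussian in $\mathbb R^d$. The expectations below are well defined, since $s_j=\nabla\phi_j$ almost everywhere. By Markov's inequality and symmetry, the event
$$E_j=\{0\le\langle u_j,X\rangle\le2,\ \|X\|\le2\sqrt d\}$$
has probability at least $\frac12(1-\frac14-\frac14)=\frac14$.

The density of $X+\tau u_j$ relative to that of $X$, at a point $z$, is $\exp(\tau\langle u_j,z\rangle-\tau^2/2)$. When $\langle u_j,z\rangle\le2+\tau$, this is at most $e^{2\tau+\tau^2/2}\le e^{2+\tau^2}$. Integrating (4) over $E_j$ therefore gives
$$\frac{L_j}4\le\Big(e^{2+\tau^2}+\frac{2\sqrt d}\tau\Big)\,\mathbb E\|s_j(X)\| .$$
Take $\tau=\frac12\sqrt{\log(ed)}$. Since $\log(ed)\le2\sqrt d$,
$$e^{2+\tau^2}=e^{9/4}d^{1/4}\le13.5\sqrt{d/\log(ed)} .$$
Thus $L_j\le70\sqrt{d/\log(ed)}\;\mathbb E\|s_j(X)\|$. Summing over $j$ and using (3) completes the proof. ∎

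## B Proof of Theorem 1

### B.1 Upper bound

If $\bar L=0$, there is nothing to prove. Otherwise, let $p_j=L_j/(n\bar L)$. Since $\|g_j\|^2\le L_j\|g_j\|$,
$$V(p,\theta)\le\frac{\bar L}n\sum_j\|g_j(\theta)\|\le\bar LG\le70\,\Gamma G^2. \tag{5}$$

### B.2 Lower bound

We use three properties of $A_k$.

- It is convex and nonnegative, because it is a maximum of linear functions, one of which is zero.
- If $S$ is a maximizing set at $x$, then $\mathbf 1_S/k$ is a subgradient at $x$, of norm at most $k^{-1/2}$.
- Fewer than $k$ coordinates of $x$ exceed $A_k(x)$. Otherwise, $k$ of them would have average greater than $A_k(x)$.

We also use the existence of restricted isometries [20]. There is a universal $C_0\ge1$ such that, whenever $1\le k\le n'$ and $d\ge C_0k\log(en'/k)$, some $U\in\mathbb R^{d\times n'}$ satisfies
$$\tfrac12\|z\|^2\le\|Uz\|^2\le\tfrac32\|z\|^2\quad\text{for all }z\text{ with at most }k\text{ nonzero entries}. \tag{6}$$

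Let $r=\lfloor\Gamma/(2\sqrt{C_0})\rfloor$. If $r<4$, then $\Gamma$ is bounded by a constant. In that case one point and identical linear losses of slope $G$ suffice, since they give $V\ge G^2$.

Assume $r\ge4$, and put $n'=r^3$ and $k=4r^2$. Then $k\le n'\le n$, and
$$C_0k\log(en'/k)\le\Gamma^2\log r\le d .$$
Take $U$ as in (6), with columns $u_j$. Define
$$f_j(\theta)=\max\{A_k(U^\top\theta),\ \langle u_j,\theta\rangle\}\quad(j\le n'),\qquad f_j=0\quad(j>n').$$
For $j\le n'$, let $g_j(\theta)=u_j$ if the second term is strictly larger. Otherwise, let $g_j(\theta)=U\mathbf 1_S/k$, where $S$ is the first maximizing set in a fixed order. The first case occurs for fewer than $k$ indices. By (6),
$$\sum_j\|g_j(\theta)\|\le\sqrt{\tfrac32}\Big(k+\frac{n'}{\sqrt k}\Big)=\sqrt{\tfrac32}\cdot\tfrac92r^2=:nG_0 .$$

Partition $\{1,\dots,n'\}$ into $r$ groups $S_1,\dots,S_r$ of size $r^2$. By (6), the columns indexed by $S_b$ form a matrix with smallest singular value at least $1/\sqrt2$. So there is a point $\theta^{(b)}$ with $\|\theta^{(b)}\|\le\sqrt2\,r$ and $\langle u_j,\theta^{(b)}\rangle=1$ for all $j\in S_b$. At this point,
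$$A_k(U^\top\theta^{(b)})\le\sqrt{\frac3{2k}}\;\|\theta^{(b)}\|\le\sqrt{\frac34}<1 .$$
Hence $g_j(\theta^{(b)})=u_j$ for $j\in S_b$, and $\|u_j\|^2\ge1/2$. For every $p$, Cauchy–Schwarz gives
$$\frac1r\sum_{b=1}^rV(p,\theta^{(b)})\ge\frac1{2rn^2}\sum_{j\le n'}\frac1{p_j}\ge\frac{r^5}{2n^2}\ge\frac r{61}\,G_0^2 .$$
Finally, $r\ge\Gamma/(4\sqrt{C_0})$. Multiplying all losses by $G/G_0$ completes the proof. ∎

### B.3 Proof of Corollary 1

Let $L_j^*$ be the largest norm of a vector in $\partial f_j(\theta^*)$. Define
$$\phi_j(x)=\lim_{\lambda\downarrow0}\frac{f_j(\theta^*+\lambda x)-f_j(\theta^*)}{\lambda},$$
and let $(s_j(x))_j$ be a limit point of $(g_j(\theta^*+\lambda x))_j$ as $\lambda\downarrow0$. Then (2) holds with $L_j^*$ in place of $L_j$, and (3) follows as before. The rest of Appendix A uses only these properties and $\phi_j(0)=0$. Hence $\frac1n\sum_jL_j^*\le70\,\Gamma G$.

The maps $g_j$ are bounded near $\theta^*$, and their limit points as $\theta\to\theta^*$ lie in $\partial f_j(\theta^*)$. So $\|g_j(\theta)\|\le L_j^*+G$ for all $j$ in a neighborhood of $\theta^*$. With $p_j\propto L_j^*+G$, the calculation (5) gives $V\le(70\,\Gamma+1)G^2$ there. ∎

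## C Proof of Theorem 2

### C.1 Upper bound

Write $g_j^t=g_j(\theta_t)$. We split the terms of $V(p^t,\theta_t)$ into two kinds.

If $0<\|g_j^t\|\le2\ell_j^t$, then $p_j^t\ge\ell_j^t/(2n\bar L)$ shows that the $j$-th term is at most $4\bar L\|g_j^t\|/n$. These terms sum to at most $4\bar LG$ in each iteration.

If $\|g_j^t\|>2\ell_j^t$, then $p_j^t\ge1/(2n)$ shows that the $j$-th term is at most $2\|g_j^t\|^2/n$. Example $j$ is drawn with probability at least $1/(2n)$, so
$$\mathbb E\big[(\ell_j^{t+1})^2-(\ell_j^t)^2\mid\text{past}\big]\ge\frac3{8n}\|g_j^t\|^2 .$$
The term is therefore at most $16/3$ times this expected increment. The records are nondecreasing and bounded by $L_j$. Hence
$$\sum_{t=1}^T\mathbb E\,V(p^t,\theta_t)\le4\bar LGT+\frac{16}3\sum_jL_j^2 .$$

By Lemma 1, $\bar L\le70\,\Gamma G$, and the $i$-th largest $L_j$ is at most $16\,i^{-2/3}nG$. Since $\sum_ii^{-4/3}\le4$, we get $\sum_jL_j^2\le1024\,n^2G^2$. This proves (i). ∎

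### C.2 The construction

Multiplying all losses by a positive constant amounts to rescaling the sampler's inputs and changing $\alpha_t$ (for SGD) or $\epsilon$ (for Adam). We may therefore assume $G=11$.

Let $h=\lceil n^{2/3}\rceil$ and $k=2h$, so that $h\le n$ and $k\le4n^{2/3}$. Write $\theta=(x,y)$, where $y$ is a scalar and $x$ consists of $T$ blocks of $k$ coordinates.

Independently for each block $s$, assign its first $h$ coordinates to $h$ distinct examples, uniformly at random. We call these examples the *owners* of block $s$ and denote their set by $J_s$. Let $O_j$ be the set of all coordinates owned by example $j$. For a parameter $\sigma\in[0,1]$, define
$$f_j(x,y)=\sqrt k\,\Big[A_k(x)+\max\big\{A_k(x),\ \max_{i\in O_j}x_i\big\}\Big]-\sigma y ,$$
where an empty maximum is $-\infty$. These functions are convex.

Call $j$ *active* if $\max_{i\in O_j}x_i>A_k(x)$. Let $S$ be a maximizing set for $A_k(x)$, and let $i$ be a maximizing coordinate in $O_j$, with ties broken in a fixed order. We choose the subgradient with $y$-component $-\sigma$ and $x$-component
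$$\frac{\mathbf 1_S}{\sqrt k}+\sqrt k\,e_i\quad\text{if }j\text{ is active},\qquad\frac{2\cdot\mathbf 1_S}{\sqrt k}\quad\text{otherwise}. \tag{7}$$
Each coordinate has at most one owner, so fewer than $k$ examples are active at any point. The average gradient norm is at most $3+k^{3/2}/n\le11$. Every realization is thus $11$-bounded.

For Theorem 3, we also allow each coordinate to be replicated $N$ times. The losses then depend on the sum of the $N$ copies divided by $\sqrt N$. This preserves gradient norms. If the copies start equal, they stay equal, and identifying them with the original coordinate is an isometry. In the original coordinates, Adam becomes
$$\theta_{t+1}=\theta_t-\frac{\alpha_t\hat m_t}{\sqrt{\hat v_t/N}+\epsilon}. \tag{8}$$
For Theorem 2, take $N=1$ and $\sigma=0$.

Put
$$\Delta=\frac{\min_{t\le T}\alpha_t}{n\sqrt k}\quad\text{for SGD},\qquad\Delta=\frac{(1-\beta_1)\min_{t\le T}\alpha_t}{1+\epsilon n\sqrt k}\quad\text{for Adam}.$$
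The initial point has $y=0$. In block $s$, its first $h$ coordinates equal $3\cdot2^{-s}\delta$, and the other $h$ equal $2\cdot2^{-s}\delta$. Choose $\delta>0$ so small that $\theta_1\in\mathcal X$ and all these entries are at most $\Delta/2$.

**Lemma 2.** *Run projected SGD or update (8) on this dataset, with any bandit sampler. For each $t\le T$:*

*(a) At $\theta_t$, the unique maximizing set for $A_k$ is block $t$, the active examples are exactly $J_t$, and every loss is differentiable.*

*(b) The set $J_t$ is independent of the assignments of the earlier blocks together with $p^1,I^1,\dots,p^t,I^t$.*

*Proof.* We show by induction that, at time $t$, all coordinates in blocks before $t$ are negative, while blocks $t,\dots,T$ equal their initial values times a common factor $\kappa_t\in(0,1]$. This holds for $t=1$.

Assume it holds at time $t$, and measure coordinates in units of $\kappa_t2^{-t}\delta$. Block $t$ has $h$ entries equal to $3$ and $h$ entries equal to $2$. All other entries are at most $3/2$. So block $t$ is the unique maximizing set, and $A_k=5/2$. The coordinates exceeding $A_k$ are exactly the owned coordinates of block $t$, and each example owns at most one of them. Every maximum that determines a loss is strict. This proves (a) at time $t$.

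By (7) and $p^t_j\le1$, the estimate $\hat G_t$ vanishes on all other blocks and is at least $1/(n\sqrt k)$ on each coordinate of block $t$. For SGD, each such coordinate decreases by at least $\Delta$ and becomes negative. The projection then multiplies the whole vector by a factor in $(0,1]$.

For Adam, both moments vanish on block $t$ before this step. If $z$ is an entry of $\hat G_t$ in that block, the corresponding entries satisfy $\hat m_t\ge(1-\beta_1)z$ and $\sqrt{\hat v_t/N}\le z$. The coordinate decreases by at least
$$\frac{\alpha_t(1-\beta_1)z}{z+\epsilon}\ge\Delta .$$
Earlier blocks have nonnegative momentum and cannot increase. Later blocks have zero momentum and do not move. This completes the induction.

The same calculation shows that, given $\theta_s$, the losses and gradients at $\theta_s$ depend on the assignment only through block $s$. By induction, $p^1,I^1,\dots,p^t,I^t$ are functions of the sampling randomness and the assignments of blocks before $t$. This proves (b). ∎

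### C.3 Lower bound

By Lemma 2, conditionally on $p^t$, each example is active at $\theta_t$ with probability $h/n$. An active example has squared gradient norm at least $k$. Since $\sum_j1/p_j^t\ge n^2$,
$$\mathbb E\,V(p^t,\theta_t)\ge\frac{hk}n\ge2n^{1/3}\ge\frac{n^{1/3}G^2}{61}.$$
The expectation here includes the random assignment. Sum over $t$ and fix an assignment for which the sum is at least its mean. This proves (ii). ∎

## D Proof of Theorem 3

We show that the iterates point mostly along $x$, whereas the minimizer lies along $y$. The sampler can change the importance weights adaptively, so we need a bound that holds for arbitrary weights chosen before the noise is seen.

### D.1 A self-normalized inequality

**Lemma 3.** *Let $(\mathcal F_s)$ be a filtration, $0<q\le1$ and $\nu>0$. Let $b_s>0$ be $\mathcal F_{s-1}$-measurable and $Z_s\ge1$ be $\mathcal F_s$-measurable. Suppose that every positive $\mathcal F_{s-1}$-measurable $u$ satisfies*
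$$\mathbb E\big[\min\{1,uZ_s\}\mid\mathcal F_{s-1}\big]\ge\min\{q,u\nu\}. \tag{9}$$
*Then $Q_t=\big(\sum_{s\le t}b_s\big)^2\big/\sum_{s\le t}b_s^2Z_s$ satisfies*
$$\mathbb E\,Q_t\le\frac{9t}\nu+7\sqrt{\frac tq}.$$

*Proof.* Put $Q_0=0$. We claim that
$$\mathbb E[Q_s^2\mid\mathcal F_{s-1}]\le Q_{s-1}^2+\frac{9Q_{s-1}}\nu+\frac{49}q. \tag{10}$$
For $s=1$, this follows from $Q_1\le1$. For $s\ge2$, write $Q=Q_{s-1}$, $b=b_s/(\sum_{i<s}b_i^2Z_i)^{1/2}$ and $z=b\sqrt Q$. Then
$$Q_s=\frac{(\sqrt Q+b)^2}{1+b^2Z_s}=Q\,\frac{(1+z/Q)^2}{1+z^2Z_s/Q}.$$
Cauchy–Schwarz and $Z_s\ge1$ give $Q_s\le Q+1$. We distinguish three cases.

*Case 1: $Q\le24/q$.* Then $Q_s^2\le(Q+1)^2\le Q^2+49/q$.

*Case 2: $Q>24/q$ and $z\ge3$.* Then $2z+z^2/Q\le z^2$, so $Q_s\le Q$.

*Case 3: $Q>24/q$ and $z<3$.* Then $z/Q\le1/8$, so $(1+z/Q)^4\le1+5z/Q$. Also, $(1+v)^{-2}\le1-\frac34\min\{1,v\}$ for all $v\ge0$. Applying (9) with $u=z^2/Q$ gives
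$$\mathbb E[Q_s^2\mid\mathcal F_{s-1}]\le Q^2+5zQ-\tfrac34\min\{qQ^2,\ \nu z^2Q\}.$$
If the first entry is the minimum, the excess over $Q^2$ is at most $15Q-18Q<0$. Otherwise, it equals $Q(5z-\frac34\nu z^2)\le25Q/(3\nu)$.

This proves (10). Let $\mu=\max_{s\le t}(\mathbb E\,Q_s^2)^{1/2}$, which is finite because $Q_s\le s$. Summing (10) gives $\mu^2\le9t\mu/\nu+49t/q$. Hence $\mathbb E\,Q_t\le\mu\le9t/\nu+7\sqrt{t/q}$. ∎

### D.2 Proof of parts (i) and (ii)

Use the construction of Appendix C.2, with $G=11$ and
$$\sigma=\frac1{32}\sqrt{\frac\nu T}\le1 .$$
For SGD, take $N=1$. For Adam, all entries of $\hat G_t$, and hence of $\sqrt{\hat v_t}$, have absolute value at most $(\sqrt k+1)/(np_{\min})$. Choose $N$ so large that every denominator in (8) lies in $[\epsilon,2\epsilon]$.

**One mini-batch.** Write $\hat G_s=w_s\sum_j\gamma_{s,j}\,g_j(\theta_s)$, where $w_s>0$ and $\gamma_s$ is a probability vector with at most $K$ nonzero entries. Both are determined by $p^s$ and $I^s$. The $y$-component of $\hat G_s$ is $-\sigma w_s$. By (7) and Lemma 2(a), its $x$-component is nonnegative, is supported on block $s$, and has squared norm at least $w_s^2Z_s$, where
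$$Z_s=1+k\sum_{j\in J_s}\gamma_{s,j}^2 .$$

Let $\mathcal F_{s-1}$ be generated by the assignments of blocks before $s$ and by $p^1,I^1,\dots,p^s,I^s$. Put
$$\lambda_s=\frac{\sum_{j\in J_s}\gamma_{s,j}^2}{\sum_j\gamma_{s,j}^2}\in[0,1].$$
Lemma 2(b) gives $\mathbb E[\lambda_s\mid\mathcal F_{s-1}]=h/n$. Since $\sum_j\gamma_{s,j}^2\ge1/K$, we have $\min\{1,uZ_s\}\ge\lambda_s\min\{1,uk/K\}$. Therefore
$$\mathbb E\big[\min\{1,uZ_s\}\mid\mathcal F_{s-1}\big]\ge\min\{n^{-1/3},\ un^{1/3}/K\}.$$
Because $Z_s\ge1$, the left side is also at least $\min\{n^{-1/3},u\}$. So (9) holds with $q=n^{-1/3}$ and $\nu=\max\{1,n^{1/3}/K\}$.

**The direction of an iterate.** Fix $2\le t\le T$. For SGD, with $\kappa_s$ as in the proof of Lemma 2,
$$\frac{\theta_t}{\kappa_t}=\theta_1-\sum_{s<t}a_s\hat G_s,\qquad a_s=\frac{\alpha_s}{\kappa_s}.$$
For Adam, we have $\kappa_t=1$, and we put
$$a_s=\frac1\epsilon\sum_{i=s}^{t-1}\alpha_i\,\frac{(1-\beta_1)\beta_1^{\,i-s}}{1-\beta_1^{\,i}}.$$
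No coordinate receives gradients of both signs, and the denominators lie in $[\epsilon,2\epsilon]$. Hence each coordinate of $\theta_1-\theta_t$ is between $1/2$ and $1$ times the corresponding coordinate of $\sum_{s<t}a_s\hat G_s$.

For both optimizers, $b_s=a_sw_s$ is positive and $\mathcal F_{s-1}$-measurable. In $\theta_t/\kappa_t$, each coordinate of a block $s<t$ has moved by at least $\Delta$ from an initial value of at most $\Delta/2$. Its absolute value is thus at least half its displacement. The blocks are disjoint, so
$$0\le\frac{y_t}{\kappa_t}\le\sigma\sum_{s<t}b_s,\qquad\frac{\|\theta_t\|}{\kappa_t}\ge\frac14\Big(\sum_{s<t}b_s^2Z_s\Big)^{1/2}.$$

Let $\bar y_t$ be the $y$-coordinate of $\Pi\theta_t$. The vector $\Pi\theta_t$ is a positive multiple of $\theta_t$ and has norm at most $D$. Hence
$$\bar y_t\le\frac{Dy_t}{\|\theta_t\|}\le4\sigma D\sqrt{Q_{t-1}} .$$
Since $T\ge n$ and $\nu\le n^{1/3}$, we have $\sqrt{T/q}\le T/\nu$. Lemma 3 then gives $\mathbb E\,Q_{t-1}\le16T/\nu$. By Jensen's inequality,
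$$\mathbb E\,\bar y_t\le16\,\sigma D\sqrt{T/\nu}=D/2 .$$
This also holds for $t=1$, where $\bar y_1=0$.

**The regret.** Since $A_k\ge0$, we have $f(x,y)\ge-\sigma y$, while $f(0,D)=-\sigma D$. Averaged over the assignment, the regret is therefore at least
$$\sigma\sum_{t=1}^T(D-\mathbb E\,\bar y_t)\ge\frac{\sigma DT}2=\frac{D\sqrt{\nu T}}{64}=\frac{GD\sqrt{\nu T}}{704}.$$
Some assignment attains at least this average. ∎

### D.3 Proof of part (iii)

Conditionally on the past, $\hat G_t$ is an average of $K$ independent draws. Their mean is a subgradient of $f$ of norm at most $G$. Hence
$$\mathbb E\|\hat G_t\|^2\le\frac1K\,\mathbb E\,V(p^t,\theta_t)+\Big(1-\frac1K\Big)G^2 .$$
Let $\theta^*$ minimize $f$ on $\mathcal X$, and let $\alpha$ be the step size. Expand $\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\alpha\hat G_t-\theta^*\|^2$, take expectations and sum over $t$. This gives
$$R(T)\le\frac{2D^2}\alpha+\frac\alpha2\sum_{t=1}^T\mathbb E\|\hat G_t\|^2 .$$
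If the last sum is at most $W$ for every step size, then $\alpha=2D/\sqrt W$ gives $R(T)\le2D\sqrt W$.

For the ideal sampler, take $W=G^2T$. For the record sampler, $T\ge n^{5/3}$ implies $n^2\le n^{1/3}T$, so Theorem 2(i) allows $W=CG^2\nu T$. ∎
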